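# The complexity of tube model predictive control for LPV systems in the state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the on-line problem of a predictive controller for a linear parameter-varying (LPV) system must be if it is to cover the domain that dynamic programming attains at a given contraction rate. Consider $n$ states, $q$ scheduling vertices, polytopic constraints and rates $0<\lambda<\mu\le1$, and let $\gamma=\ln q/\ln(\mu/\lambda)$. Assume that the maximal $\lambda$-contractive set has a non-empty interior, and that either the input matrix is constant or the input may not depend on the current scheduling value. A scenario tube of logarithmic length, followed by an ellipsoidal tube designed by one convex program, then gives a recursively feasible controller that contracts at rate $\mu$ on a domain containing that entire set. For fixed $q,\lambda,\mu$, symmetric box constraints and at most $n$ inputs, it solves a linear program of size $O(n^{\gamma/2+1})$. Conversely, consider formulations with these guarantees in which the state enters the constraints affinely. In the worst case, linear, quadratic and second-order cone programs need size $n^{\gamma/2-o(1)}$, and semidefinite programs need size $n^{\gamma/128-1}$. Finally, if a single measured parameter enters the input matrix and may be used by the controller, size $n^{\Omega(\ln n)}$ can be necessary.

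## 1 Introduction

The subject of this paper is model predictive control (MPC) of constrained linear parameter-varying (LPV) systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$, where future values of $\theta$ are only known to lie in a polytope with $q$ vertices. The largest domain of attraction is obtained by dynamic programming [1, 2]. Over a horizon $N$, it can be reproduced by a scenario tree with $q^N$ branches [3, 4].

Tube MPC avoids this growth by restricting the predicted sets and control laws. Examples are homothetic [5], fixed-normal [6], configuration-constrained [7] and ellipsoidal [8] tubes. Hanema, Lazar and Tóth [9] let the parameterization change along the horizon, so that a short scenario tree is followed by a tube of fixed complexity. They prove recursive feasibility and stability, and observe on examples that the combination gives a larger domain at a lower cost. Their motivating question is how a tube should be parameterized to balance complexity against performance. They choose the switching instant heuristically, and leave systematic design and ellipsoidal sections open.

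To the author's knowledge, no tube design for LPV systems is known to cover the maximal contractive set with a size polynomial in the state dimension. Nor is it known how much a better parameterization could gain. Implicit invariant sets that scale to high dimension exist for time-invariant systems [10, 11], while even verifying control invariance of a polytope is coNP-complete [12]. Path-dependent linear matrix inequalities (LMIs) characterize unconstrained stabilizability when their depth is large enough [13, 14]. Dimension-dependent accuracy bounds are classical for stability analysis [15, 16]. The lower bounds of [17] concern particular classes of Lyapunov functions.

The first contribution of this paper is a design with such a guarantee (Theorem 6). Let $0<\lambda<\mu\le1$ and

$$\gamma=\frac{\ln q}{\ln(\mu/\lambda)}.\tag{1}$$

Suppose that $B$ is constant or that $u(k)$ may not depend on $\theta(k)$, and that the maximal $\lambda$-contractive set has a non-empty interior. A scenario section of length $\lceil\ln(6\kappa\sqrt n)/\ln(\mu/\lambda)\rceil$ then suffices to cover all of that set while contracting at rate $\mu$. Here $\kappa$ measures the asymmetry of the constraints. For fixed $q,\lambda,\mu$, symmetric boxes and at most $n$ inputs, the on-line linear program has size $O(n^{\gamma/2+1})$, whatever the system matrices are.

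The second and main contribution is that no parameterization does substantially better in the worst case (Theorem 15). The bounds are unconditional and apply to every formulation in which the state enters the constraints affinely. For fixed $q,\lambda,\mu$, linear, quadratic and second-order cone programs need size $n^{\gamma/2}$ up to logarithmic factors. The design is therefore optimal in this class up to a factor $n^{1+o(1)}$. For unrestricted semidefinite programs, the exponent still grows linearly in $\gamma$.

The third contribution concerns the restriction on the input matrix, a version of which is imposed in [9] to obtain convexity. Without it, polynomial size is impossible in general, even for one scalar parameter (Theorem 17).

Section 2 fixes the setting and the measure of size. Section 3 analyzes the two sections of the tube, and Section 4 combines them into a controller. The lower bounds are proved in Section 5, and the example with a varying input matrix is given in Section 6.

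## 2 Preliminaries

### 2.1 Notation and basic definitions

Write $[q]=\{1,\dots,q\}$. For a word $w$ over $[q]$, $|w|$ is its length and $wj$ is its extension by the letter $j$. The empty word is $\emptyset$. A PC-set is a compact convex set with the origin in its interior. The gauge of a PC-set $\mathcal D$ is $\psi_{\mathcal D}(x)=\min\{\alpha\ge0\mid x\in\alpha\mathcal D\}$. The symbols $\oplus$ and $\circ$ denote the Minkowski sum and the entrywise product. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Expectations over finite sets are uniform unless a measure is indicated.

A matrix-valued function on $\{\pm1\}^m$ has a unique expansion $Q(z)=\sum_{T\subseteq[m]}\hat Q_Tz^T$, where $z^T=\prod_{i\in T}z_i$. Its norm is given by

$$\|Q\|_{L^2}^2=\mathbb E_z\|Q(z)\|_F^2=\sum_T\|\hat Q_T\|_F^2.$$

The truncation $Q^{\le d}$ keeps the terms with $|T|\le d$. The noise operator $\mathcal N_\eta$ multiplies $\hat Q_T$ by $\eta^{|T|}$.

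### 2.2 Problem setting

Consider the system

$$x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)\tag{2}$$

with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^{n_u}$. The maps $A$ and $B$ are affine, and $\theta(k)$ varies arbitrarily in $\Theta=\operatorname{convh}\{\theta^1,\dots,\theta^q\}$, where $q\ge2$. Put $A_j=A(\theta^j)$ and $B_j=B(\theta^j)$. The constraint sets are polytopic PC-sets with

$$\mathbb X\times\mathbb U=\{(x,u)\mid f_l^\top x+g_l^\top u\le1,\ l\in[n_c]\}.$$

Let $\kappa\ge1$ satisfy $-(\mathbb X\times\mathbb U)\subseteq\kappa(\mathbb X\times\mathbb U)$. For symmetric constraints one takes $\kappa=1$. The following assumption holds everywhere except in Section 6.

**Assumption 1.** One of the following cases applies:

1. $B$ is constant, and $u(k)$ may depend on $\theta(k)$.
2. $u(k)$ may not depend on $\theta(k)$.

These are the two cases singled out in [9, Section 5.2]. The second includes robust MPC under multiplicative uncertainty.

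**Definition 2.** For $\rho\in(0,1]$ and $\mathcal Y\subseteq\mathbb R^n$, let

$$\operatorname{Pre}_\rho(\mathcal Y)=\{x\in\mathbb X\mid\forall\theta\in\Theta\ \exists u\in\mathbb U:\ A(\theta)x+B(\theta)u\in\rho\mathcal Y\},$$

with the quantifiers interchanged in case 2. A set $\mathcal Y$ is *$\rho$-contractive* if $\mathcal Y\subseteq\operatorname{Pre}_\rho(\mathcal Y)$. The union of all such sets is denoted by $\mathcal C_\rho$.

Unions, convex hulls and closures preserve contractivity. Hence $\mathcal C_\rho$ is compact, convex and $\rho$-contractive. By homogeneity, it consists of the states from which some causal policy, of any form, ensures

$$(x(k),u(k))\in\rho^k(\mathbb X\times\mathbb U)\quad\text{for all }k\ge0\text{ and all scheduling signals}.\tag{3}$$

In particular, $\mathcal C_1$ is the maximal controlled invariant set.

Given $0<\lambda<\mu\le1$, the goal is a controller that is feasible on $\mathcal C_\lambda$ and guarantees (3) with $\rho=\mu$ wherever it is feasible. Its set $\mathcal D$ of feasible states then satisfies

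$$\mathcal C_\lambda\subseteq\mathcal D\subseteq\mathcal C_\mu.\tag{4}$$

For $\mu=1$, the second inclusion holds for every recursively feasible controller that enforces the constraints.

### 2.3 The size of a controller

To compare all parameterizations at once, only the description of the feasible set is counted.

**Definition 3.** A *lift* of $\mathcal D\subseteq\mathbb R^n$ is a representation

$$\mathcal D=\{x\mid\exists\zeta:\ (x,\zeta)\in\mathcal L,\ F(x,\zeta)\succeq0\},$$

where $\mathcal L$ is an affine subspace and $F$ is an affine map into symmetric block-diagonal matrices. Its *size* $r\ge1$ is the order of $F$. Its *block order* $b$ is the largest order of a block.

Equalities, auxiliary variables, the cost function and all off-line computation are free of charge. A linear or quadratic program with $r$ inequalities has $b=1$. A second-order cone constraint of dimension $d$ can be written with at most $d$ blocks of order two.

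If the on-line problem also depends on the measured $\theta(k)$, let $\mathcal D$ be the intersection of its feasible sets at the $q$ vertices. This costs only a factor $q$ in Theorem 15.

## 3 Logarithmic tubes: fundamentals

This section describes the two parts of the tube. Throughout, let

$$N=\left\lceil\frac{\ln(6\kappa\sqrt n)}{\ln(\mu/\lambda)}\right\rceil,\qquad\text{so that}\qquad q^N\le q\,(6\kappa\sqrt n)^\gamma.\tag{5}$$

### 3.1 The scenario section

A *tree of depth $t$* consists of states $x_w$, $|w|\le t$, and inputs $u_{wj}$, $|w|<t$, with $x_{wj}=A_jx_w+B_ju_{wj}$. In case 2 of Assumption 1, $u_{wj}$ must not depend on $j$. The tree is *$(\alpha,\rho,\mathcal Y)$-admissible* if

$$(x_w,u_{wj})\in\alpha\rho^{|w|}(\mathbb X\times\mathbb U)\quad(|w|<t,\ j\in[q]),\qquad x_w\in\alpha\rho^t\mathcal Y\quad(|w|=t).\tag{6}$$

The next lemma is the standard reduction to vertices.

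**Lemma 4.** *If $\mathcal Y$ is convex, then $\operatorname{Pre}^t_\rho(\mathcal Y)$ is the set of roots of $(1,\rho,\mathcal Y)$-admissible trees of depth $t$.*

**Proof.** Let $\theta=\sum_j\nu_j\theta^j$ be a convex combination and put $u=\sum_j\nu_ju_j$. In both cases of Assumption 1,

$$A(\theta)x+B(\theta)u=\sum_j\nu_j(A_jx+B_ju_j).\tag{7}$$

It therefore suffices to check the vertices in Definition 2. The set $\operatorname{Pre}_\rho(\mathcal Y)$ is again convex, and the claim follows by induction on $t$. ∎

### 3.2 The ellipsoidal section

A short tree suffices only if its terminal set approximates the unknown set $\mathcal C_\lambda$. Such a terminal set is obtained by maximizing $\det E$ over a symmetric matrix $E$ and matrices $Z_w$, $Y_{wj}$, subject to

$$Z_\emptyset=E,\qquad Z_{wj}=A_jZ_w+B_jY_{wj}\qquad(|w|<N,\ j\in[q]),\tag{8a}$$

$$\begin{bmatrix}\mu^{2|w|}&f_l^\top Z_w+g_l^\top Y_{wj}\\ *&E\end{bmatrix}\succeq0\qquad(|w|<N,\ j\in[q],\ l\in[n_c]),\tag{8b}$$

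$$\begin{bmatrix}\frac14\mu^{2N}E&Z_w\\ Z_w^\top&E\end{bmatrix}\succeq0\qquad(|w|=N).\tag{8c}$$

In case 2, $Y_{wj}$ must not depend on $j$. Since $\ln\det$ is concave, this is a convex program. It combines constraint LMIs as in [18] with tree-structured feedback as in [13, 14].

Although (8) only searches over linear policies, its solution approximates the domain of the best nonlinear policy.

**Proposition 5.** *Let $\mathcal C_\lambda$ have a non-empty interior. Then the supremum of $\det E$ subject to (8) is positive and finite. For any solution attaining at least half of it, the ellipsoid $\mathcal E=\{x\mid x^\top E^{-1}x\le1\}$ satisfies*

$$\mathcal E\subseteq\operatorname{Pre}_\mu^N(\tfrac12\mathcal E),\qquad\mathcal C_\lambda\subseteq3\kappa\sqrt n\,\mathcal E.$$

**Proof.** *First inclusion.* Take any solution with $E\succ0$ and any $x\in\mathcal E$. By (8a), the vectors $x_w=Z_wE^{-1}x$ and $u_{wj}=Y_{wj}E^{-1}x$ form a tree with root $x$. A Schur complement in (8b) and the Cauchy–Schwarz inequality give $|f_l^\top x_w+g_l^\top u_{wj}|\le\mu^{|w|}$. Condition (8c) gives $\|E^{-1/2}Z_wE^{-1/2}\|\le\mu^N/2$, so the leaves lie in $\frac12\mu^N\mathcal E$. Lemma 4 yields the inclusion. In particular $\mathcal E\subseteq\mathbb X$, so the supremum is finite.

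*Solutions from nonlinear policies.* Let $M$ maximize the determinant over $\operatorname{convh}\{xx^\top\mid x\in\mathcal C_\lambda\}$. Then $M\succ0$, and $M=\mathbb E_{\pi_0}xx^\top$ for a finitely supported probability measure $\pi_0$ on $\mathcal C_\lambda$. As in [19], first-order optimality gives $x^\top M^{-1}x\le n$, that is,

$$xx^\top\preceq nM\qquad(x\in\mathcal C_\lambda).\tag{9}$$

For each $x\in\mathcal C_\lambda$, fix a $(1,\lambda,\mathcal C_\lambda)$-admissible tree $(x_w(x),u_{wj}(x))$ of depth $N$ with root $x$. Given $\bar x\in\mathcal C_\lambda$, let $\pi$ be the average of $\pi_0$ and the point mass at $\bar x$. Define

$$E'=\kappa^{-2}\mathbb E_\pi xx^\top,\qquad Z'_w=\kappa^{-2}\mathbb E_\pi x_w(x)x^\top,\qquad Y'_{wj}=\kappa^{-2}\mathbb E_\pi u_{wj}(x)x^\top.$$

These matrices satisfy (8a) by linearity.

The scalar $a=f_l^\top x_w(x)+g_l^\top u_{wj}(x)$ satisfies $|a|\le\kappa\lambda^{|w|}\le\kappa\mu^{|w|}$. Hence the matrix in (8b) dominates the second-moment matrix of $(a,x)/\kappa$, which is positive semidefinite.

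For $|w|=N$, relations (9) and (5) give

$$\kappa^{-2}\mathbb E_\pi x_w(x)x_w(x)^\top\preceq\kappa^{-2}\lambda^{2N}nM\preceq2n\lambda^{2N}E'\preceq\tfrac14\mu^{2N}E'.$$

Thus (8c) holds for the same reason. Since $E'\succ0$, the supremum is positive.

*Second inclusion.* Let $E$ attain at least half of the supremum. The matrix $(nE+E')/(n+1)$ is feasible by convexity, and $E'\succeq\bar x\bar x^\top/(2\kappa^2)$. Therefore

$$2\det E\ge\Big(\frac n{n+1}\Big)^n\det\Big(E+\frac{\bar x\bar x^\top}{2\kappa^2n}\Big)\ge\frac{\det E}{e}\Big(1+\frac{\bar x^\top E^{-1}\bar x}{2\kappa^2n}\Big).$$

It follows that $\bar x^\top E^{-1}\bar x\le2(2e-1)\kappa^2n<9\kappa^2n$. ∎

The cross sections of this part of the tube are the convex hulls of the ellipsoids $Z_wE^{-1}\mathcal E$ with $|w|$ fixed. They are contractive in the finite-step sense of [20], and only the first of them is needed on-line.

## 4 Logarithmic tubes: algorithm

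### 4.1 Tube synthesis

By [21], some polytope between the Euclidean unit ball of $\mathbb R^n$ and its double is the projection of a polyhedron with $O(n)$ variables and inequalities. A linear change of coordinates gives such a polytope $\mathcal S$ with $\frac12\mathcal E\subseteq\mathcal S\subseteq\mathcal E$.

The set $\mathcal S$ need not be invariant. To obtain a time-invariant controller, tubes that leave the scenario section at the instants $t=1,\dots,N$ are combined convexly. This device is used for time-invariant systems in [10]. The on-line problem is the linear program

$$\begin{aligned}V(x)=\min\ &\sum_{t=1}^N\alpha_t\\ \text{subject to }\ &x=\sum_{t=1}^Nx^t_\emptyset,\qquad\alpha_t\ge0,\qquad\sum_{t=1}^N\alpha_t\le1,\\ &(x_w^t,u_{wj}^t)\text{ is an }(\alpha_t,\mu,\mathcal S)\text{-admissible tree of depth }t,\quad t\in[N].\end{aligned}\tag{10}$$

**Algorithm 1.**

1. Off-line, compute $N$ from (5), solve (8) to within a factor two in $\det E$, and form $\mathcal S$.
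2. At time $k$, solve (10) for $x=x(k)$.
3. Write $\theta(k)=\sum_j\nu_j\theta^j$ as a convex combination and apply $u(k)=\sum_j\nu_j\sum_tu^t_j$. In case 2, this input does not depend on $\nu$.

### 4.2 Main result

**Theorem 6.** *Let Assumption 1 hold, let $0<\lambda<\mu\le1$, and let $\mathcal C_\lambda$ have a non-empty interior. Let $\mathcal D$ be the set of states for which (10) is feasible. Then:*

*(i) Algorithm 1 is recursively feasible on $\mathcal D$, with $V(x(k+1))\le\mu V(x(k))$, and (3) holds with $\rho=\mu$. If $\mu<1$, the origin is exponentially stable on $\mathcal D$.*

*(ii) $\mathcal C_\lambda\subseteq\mathcal D\subseteq\mathcal C_\mu$.*

*(iii) Problem (10) has $O\big(q\,n_c(6\kappa\sqrt n)^\gamma\big)$ variables and constraints, with an absolute implied constant. The same bound holds for the number of LMIs in (8), each of which has order at most $2n$.*

**Proof.** Put $\mathcal D_t=\operatorname{Pre}^t_\mu(\mathcal S)$. These are polytopes containing the origin. By Lemma 4, $\mathcal D=\operatorname{convh}(\mathcal D_1\cup\dots\cup\mathcal D_N)$. Proposition 5 gives

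$$\mathcal D_0=\mathcal S\subseteq\mathcal E\subseteq\operatorname{Pre}^N_\mu(\tfrac12\mathcal E)\subseteq\mathcal D_N.$$

Hence $\mathcal D\subseteq\mathbb X$ is a PC-set that contains $\mathcal D_0,\dots,\mathcal D_N$, and $V=\psi_{\mathcal D}$ on $\mathcal D$.

*Proof of (i).* An optimizer of (10) satisfies $u^t_j\in\alpha_t\mathbb U$ and $x^t_j\in\alpha_t\mu\mathcal D_{t-1}\subseteq\alpha_t\mu\mathcal D$. Summing over $t$ and using (7) gives

$$u(k)\in V(x(k))\,\mathbb U,\qquad x(k+1)\in\mu V(x(k))\,\mathcal D.$$

This proves recursive feasibility, the decrease of $V$, and (3). Exponential stability follows because the gauge of a PC-set lies between two positive multiples of the norm.

*Proof of (ii).* By (i), $\mathcal D$ is $\mu$-contractive, so $\mathcal D\subseteq\mathcal C_\mu$. Every $x\in\mathcal C_\lambda$ is the root of a $(1,\lambda,\mathcal C_\lambda)$-admissible tree of depth $N$. By Proposition 5 and (5), its leaves lie in

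$$\lambda^N\mathcal C_\lambda\subseteq6\kappa\sqrt n\,\lambda^N\mathcal S\subseteq\mu^N\mathcal S.$$

The tree is thus $(1,\mu,\mathcal S)$-admissible, and $x\in\mathcal D_N$.

*Proof of (iii).* The $N$ trees have at most $4q^N$ edges in total. Since $n+n_u<n_c$, each edge and each leaf contributes $O(n_c)$ variables and constraints. Problem (8) has $n_c$ LMIs per edge and one per leaf of a single tree. Now apply (5). ∎

Any convex cost on the applied input and the successor state may be minimized subject to $u\in V(x)\mathbb U$ and $V(A(\theta)x+B(\theta)u)\le\mu V(x)$, without affecting (i) or (ii). In case 2, the latter constraint is imposed at every vertex.

**Remark 7.** The maximal invariant set can be approximated too. Suppose that $\mathcal C_1\subseteq\chi\mathcal C_\lambda$ with $\chi\ge1$. Let $\epsilon\in(0,1)$ and $\lambda'=1-\epsilon(1-\lambda)/\chi$. The set $\mathcal Y=(1-\epsilon)\mathcal C_1\oplus\epsilon\mathcal C_\lambda$ can be steered into $(1-\epsilon)\mathcal C_1\oplus\epsilon\lambda\mathcal C_\lambda$. This lies in $\lambda'\mathcal Y$, because $(1-\lambda')(1-\epsilon)\chi+\epsilon\lambda\le\epsilon\lambda'$. Theorem 6 with the rates $\lambda'$ and $\sqrt{\lambda'}$ therefore covers $(1-\epsilon)\mathcal C_1$, with $\gamma\le2\chi\ln q/(\epsilon(1-\lambda))$.

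## 5 Lower bounds for all parameterizations

This section constructs systems whose scenario tree cannot be compressed. Lifts with small blocks and arbitrary lifts are treated in turn, and the results are collected in Theorem 15.

### 5.1 A family of systems

Let $m\ge2$ and $L\ge1$. Choose sign vectors $\sigma_{t,j},\tau_i\in\{\pm1\}^m$ for $t\in[L]$, $j\in[q]$ and $i\in[m]$. For $\omega=(w,i)\in\Omega=[q]^L\times[m]$, define

$$h_\omega=\sigma_{1,w_1}\circ\dots\circ\sigma_{L,w_L}\circ\tau_i.$$

Put $W=|\Omega|=mq^L$ and $\Delta=\sqrt{12m\ln W}$.

The state $x=(x^0,\dots,x^{L+1})$ consists of $L+2$ blocks in $\mathbb R^m$. The vertex matrices act by

$$(A_jx)^0=0,\qquad(A_jx)^t=\lambda\,\sigma_{t,j}\circ x^{t-1}\quad(t\in[L]),\qquad(A_jx)^{L+1}_i=\frac\lambda\Delta\,\tau_i^\top x^L.\tag{11}$$

Let $\Theta$ be a simplex, let $B=0$ with one input, and let $\mathbb X$ and $\mathbb U$ be unit boxes. Every product of $L+2$ vertex matrices vanishes, so $\mathcal C_\lambda$ has a non-empty interior.

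Define the symmetric set

$$\mathcal G=\{y\in\{\pm1\}^m\mid|h_\omega^\top y|\le\Delta\text{ for all }\omega\in\Omega\}.$$

Hoeffding's inequality and a union bound give, for uniform $y\in\{\pm1\}^m$,

$$\Pr(y\notin\mathcal G)\le2We^{-\Delta^2/(2m)}=2W^{-5}.\tag{12}$$

**Lemma 8.** *If $\mathcal D$ satisfies (4), then its slice $\mathcal Z=\{y\mid(y,0,\dots,0)\in\mathcal D\}$ satisfies*

$$\mathcal G\subseteq\mathcal Z\subseteq\{y\mid h_\omega^\top y\le R\text{ for all }\omega\in\Omega\}\tag{13}$$

*with $R=(\mu/\lambda)^{L+1}\Delta$. A lift of $\mathcal D$ gives a lift of $\mathcal Z$ with the same size and block order.*

**Proof.** Start at $(y,0,\dots,0)$ and apply a vertex sequence beginning with $w\in[q]^L$. Then $\|x(k)\|_\infty=\lambda^k\|y\|_\infty$ for $k\le L$. At time $L+1$, the last block has the entries $\lambda^{L+1}h_{(w,i)}^\top y/\Delta$ and the other blocks vanish. Afterwards the state is zero. Other scheduling signals give convex combinations of these states. Both inclusions now follow from (3). Taking a slice only adds equalities. ∎

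The signs are chosen at random, using the following restricted isometry theorem ([22], in the form of [23, Theorem 12.31]). Let an $m\times W$ matrix have independent, identically distributed rows, each with entries $\pm1$ and second-moment matrix $I$. There is an absolute constant $K_0$ such that, if $m\ge K_0s\ln^4W$, then with probability at least $1-W^{-\ln^3W}$ every submatrix with at most $s$ columns has squared spectral norm at most $2m$.

**Lemma 9.** *Let $s=\lfloor m/(K_0\ln^4W)\rfloor$, where $K_0\ge1$, and let $d$ be the largest integer with $m^{4d}\le W$. The signs can be chosen such that:*

*(i) $\|\sum_{\omega\in J}h_\omega h_\omega^\top\|\le2m$ whenever $|J|\le s$.*

*(ii) $\mathbb E_\omega\|H(h_\omega)\|_F^2\le3\|H\|_{L^2}^2$ for every matrix-valued function $H$ of degree at most $2d$.*

**Proof.** Choose all signs independently and uniformly. The matrix with columns $h_\omega$ has independent, identically distributed rows. For $\omega\ne\omega'$, the product of the corresponding entries of a row contains some sign exactly once, so it has mean zero. Since $W\ge4$, the cited theorem gives (i) with probability greater than $3/4$.

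The same computation shows that, for $T\ne\emptyset$, the average $\mathbb E_\omega\prod_{i\in T}(h_\omega)_i$ has second moment $1/W$ over the choice of signs. There are at most $m^{2d}\le\sqrt W$ monomials of degree at most $2d$. Their Gram matrix under the distribution of $h_\omega$ has unit diagonal, and its squared Frobenius distance to $I$ has mean at most one. With probability at least $3/4$ this distance is at most two, so that the Gram matrix has norm at most three. Applying this to each entry of $H$ gives (ii). Both events occur together with positive probability. ∎

Fix such signs. Until Section 5.4, $\mathcal Z$ is any set that satisfies (13) for some $R\ge\Delta$ and has a lift of size $r$ and block order at most $b$. The next lemma is a normalized form of the factorization theorem of [24, 25].

**Lemma 10.** *There are positive semidefinite matrices $P_\omega$, $\omega\in\Omega$, and $Q_y$, $y\in\{\pm1\}^m$, of order $\bar r\le r+1$, with a common block structure of block order at most $b$, such that*

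$$\operatorname{tr}(P_\omega Q_y)=(R-h_\omega^\top y)\,1_{\mathcal G}(y),\tag{14}$$

$$\mathbb E_\omega P_\omega=I,\qquad\operatorname{tr}Q_y\le2R,\qquad\mathbb E_y\operatorname{tr}Q_y\le R.\tag{15}$$

**Proof.** Restrict $(y,\zeta)$ to the affine hull of the feasible set of the lift. Restrict each block of $F$ to its range at a relative interior point. This preserves the feasible set and makes the lift strictly feasible. Semidefinite duality then gives a block-diagonal $P'_\omega\succeq0$ and a scalar $p_\omega\ge0$ with

$$R-h_\omega^\top y=\operatorname{tr}(P'_\omega F(y,\zeta))+p_\omega$$

for all feasible $(y,\zeta)$. Put $P_\omega=\operatorname{diag}(P'_\omega,p_\omega)$. For $y\in\mathcal G$, choose a feasible $\zeta_y$ and put $Q_y=\operatorname{diag}(F(y,\zeta_y),1)$. Otherwise put $Q_y=0$. This gives (14).

The range of $\bar P=\mathbb E_\omega P_\omega$ contains that of every $P_\omega$. Compress all matrices to this range, block by block, and replace them by $\bar P^{-1/2}P_\omega\bar P^{-1/2}$ and $\bar P^{1/2}Q_y\bar P^{1/2}$. Then (14) still holds and $\mathbb E_\omega P_\omega=I$. Averaging (14) over $\omega$, and then over $y$, gives the two bounds in (15). The last one uses $\mathcal G=-\mathcal G$. ∎

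### 5.2 Lifts with small blocks

For small blocks, a lift needs as many constraints as there are scenarios.

**Proposition 11.** *There is an absolute constant $c_0>0$ such that $R\le c_0m/(b\ln^{5/2}W)$ implies $r\ge q^L$.*

**Proof.** Since $R\ge\Delta$, the hypothesis gives $m\ge c_0^{-2}\ln^6W$. For small $c_0$, therefore, $s\ge1$ and $m/s\le2K_0\ln^4W$.

Suppose that $r<q^L$, so that $\bar r\le W/m$. Let $\iota(\omega)$ be the indicator of $\operatorname{tr}P_\omega\le2\bar r$. By (15) and Markov's inequality, $\mathbb E\iota\ge1/2$. Consider

$$\Xi=-\mathbb E_{\omega,y}\big[\iota(\omega)\operatorname{tr}(P_\omega Q_y)\,h_\omega^\top y\big].$$

By (14), the symmetry of $\mathcal G$, and (12),

$$\Xi=\mathbb E_{\omega,y}\big[\iota(\omega)(h_\omega^\top y)^21_{\mathcal G}(y)\big]\ge\tfrac12(m-2m^2W^{-5})\ge m/4.\tag{16}$$

Let $a_i(\omega)$ and $a'_i(y)$ be the vectorized $i$-th blocks of $\iota(\omega)P_\omega$ and $Q_y$. As $\omega$ and $y$ are independent,

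$$\Xi\le\sum_i\|\mathbb E_\omega a_ih_\omega^\top\|_F\,\|\mathbb E_ya'_iy^\top\|_F.\tag{17}$$

For random vectors $a,v$ and a random scalar $\beta\ge\|a\|$, one has

$$\|\mathbb Eav^\top\|_F^2\le\mathbb E\beta\cdot\|\mathbb E\beta vv^\top\|.\tag{18}$$

Indeed, for $\|M\|_F=1$,

$$\mathbb Ea^\top Mv\le\mathbb E\beta\|Mv\|\le(\mathbb E\beta)^{1/2}\big(\operatorname{tr}M\,\mathbb E[\beta vv^\top]M^\top\big)^{1/2}.$$

Inequality (18) is applied to both factors in (17), with $\beta$ equal to the trace of the block.

*First factor.* Let $\beta(\omega)$ be the trace of the $i$-th block of $\iota(\omega)P_\omega$. Then $\beta\le2\bar r$ and $\mathbb E\beta\le b$. Sort $\Omega$ by decreasing $\beta$ and split it into consecutive groups of $s$ elements, the last possibly smaller. The maximum of $\beta$ in a group is at most its average in the preceding group. Lemma 9(i) thus gives

$$\|\mathbb E_\omega\beta h_\omega h_\omega^\top\|\le2m\Big(\frac{2\bar r}W+\frac bs\Big)\le\frac{6bm}s.$$

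The first factor is therefore at most $b\sqrt{6m/s}\le b\sqrt{12K_0}\,\ln^2W$.

*Second factor.* Let $\beta_i(y)\le2R$ be the trace of the $i$-th block of $Q_y$. For a unit vector $v$, the quantity $(v^\top y)^2$ is at most $m\le W$, and it exceeds $12\ln W$ with probability at most $2W^{-6}$. Hence

$$\|\mathbb E_y\beta_iyy^\top\|\le12\ln W\cdot\mathbb E\beta_i+4RW^{-5}.$$

By (18), the second factor is at most $\sqrt{12\ln W}\,\mathbb E\beta_i+R/W$.

There are at most $W$ blocks, and $\sum_i\mathbb E\beta_i\le R$ by (15). Combining (16) and (17) gives

$$m/4\le b\sqrt{12K_0}\,\ln^2W\,\big(\sqrt{12\ln W}+1\big)R.$$

This contradicts the hypothesis when $c_0$ is small enough. ∎

### 5.3 Lifts with arbitrary blocks

Large blocks require a test of higher degree, as in [26]. Two ideas are taken from recent work. Kothari and Lin [27] showed that noise brings a positive semidefinite function close to a square of low degree. Pelleriti and Pokutta [28] evaluate the truncated noisy slack on strings with bounded independence, and obtain rank bounds $\exp(\Omega(d))$.

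Here $d$ stays bounded as the dimension grows, and a bound $m^{\Omega(d)}$ is needed. The following estimate provides it.

**Lemma 12.** *Let $Q$ be a positive semidefinite matrix function on $\{\pm1\}^m$. Let $m^{-1/2}\le\eta\le1$ and $\varepsilon=4\eta^2\sqrt m\le1/2$. For every integer $d\ge0$, there is a positive semidefinite matrix function $\Pi$ of degree at most $2d$ with*

$$\|\mathcal N_\eta Q-\Pi\|_{L^2}\le2\varepsilon^{d+1}\|Q\|_{L^2}.$$

**Proof.** *One variable.* Let $G(z)=G_0+zG_1\succeq0$ for $z=\pm1$, and write $G(z)^{1/2}=U_0+zU_1$. Then

$$G_0=U_0^2+U_1^2,\qquad G_1=U_0U_1+U_1U_0,\qquad-U_0\preceq U_1\preceq U_0.$$

Define

$$\Gamma=\begin{bmatrix}U_0^2+(1-\eta^2)U_1^2&\frac12U_0U_1\\ \frac12U_1U_0&\frac14U_1^2\end{bmatrix}\succeq0.$$

Direct multiplication gives

$$\begin{bmatrix}I&2\eta zI\end{bmatrix}\Gamma\begin{bmatrix}I&2\eta zI\end{bmatrix}^\top=G_0+\eta zG_1.\tag{19}$$

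Since $U_0\succeq0$,

$$\|G_1\|_F^2=2\|U_0U_1\|_F^2+2\|U_0^{1/2}U_1U_0^{1/2}\|_F^2\ge2\|U_0U_1\|_F^2.$$

If $v$ is a unit eigenvector of $U_1$ with eigenvalue $\nu$, then $\|U_0v\|\ge v^\top U_0v\ge|\nu|$. Summing over an eigenbasis gives $\|U_1^2\|_F\le\|U_0U_1\|_F$. The upper left block of $\Gamma$ lies between $0$ and $G_0$. Together, these bounds give

$$\|\Gamma\|_F^2\le\|G_0\|_F^2+\|G_1\|_F^2=\mathbb E_z\|G(z)\|_F^2.\tag{20}$$

*Several variables.* Apply this construction to the first variable of $Q$, for each value of the others. The result is a positive semidefinite function of the remaining variables, of twice the order. By (20), its $L^2$ norm is no larger. Identity (19) is linear in $\Gamma$, so noise in the remaining variables acts directly on this new function.

Repeating the step $m$ times gives a constant block matrix $\Gamma=(\Gamma_{T,T'})\succeq0$ with $\|\Gamma\|_F\le\|Q\|_{L^2}$ and

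$$\mathcal N_\eta Q(z)=\sum_{T,T'\subseteq[m]}(2\eta)^{|T|+|T'|}z^Tz^{T'}\,\Gamma_{T,T'}.$$

Let $\Pi$ be the part of this sum with $|T|,|T'|\le d$. It comes from a principal submatrix of $\Gamma$, so it is positive semidefinite.

*The error.* Consider the terms with $|T|=a$ and $|T'|=a'\le a$. Let $\Gamma^{a,a'}$ be the corresponding submatrix. The monomial $z^Tz^{T'}$ and the set $T'$ determine $T$, so each monomial receives at most $m^{a'}$ terms. The $L^2$ norm of this part is therefore at most

$$(2\eta)^{a+a'}m^{a'/2}\|\Gamma^{a,a'}\|_F=\varepsilon^a(2\eta\sqrt m)^{a'-a}\|\Gamma^{a,a'}\|_F\le\varepsilon^a2^{a'-a}\|\Gamma^{a,a'}\|_F.$$

The case $a'>a$ is symmetric. Over all pairs with $\max(a,a')>d$, the squares of these scalar factors sum to at most $2\cdot\frac43\cdot\frac43\,\varepsilon^{2d+2}\le4\varepsilon^{2d+2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 13.** *If $R\le m^{5/8}/6$, then $r+1\ge q^{L/16}/(20m^{1/4})$, whatever the block order is.*

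**Proof.** Take $d$ from Lemma 9, so that $m^{(d+1)/4}>W^{1/16}\ge q^{L/16}$. If $d=0$, the claim is trivial. Assume that $d\ge1$.

Put $\eta=3R/m$. From $\sqrt m\le R\le m^{5/8}/6$ it follows that $m^{-1/2}\le\eta\le1$ and $\varepsilon=36R^2/m^{3/2}\le m^{-1/4}\le1/2$.

Apply Lemma 12 to the function $Q(y)=Q_y$, for which $\|Q\|_{L^2}\le2R$. The function

$$H=(\mathcal N_\eta Q)^{\le2d}-\Pi=(\mathcal N_\eta Q-\Pi)^{\le2d}$$

has $L^2$ norm at most $4R\varepsilon^{d+1}$. By Lemma 9(ii), $\mathbb E_\omega\|H(h_\omega)\|_F^2\le48R^2\varepsilon^{2d+2}$. Two applications of Markov's inequality give an $\omega$ with

$$\operatorname{tr}P_\omega\le2\bar r,\qquad\|H(h_\omega)\|_F\le10R\varepsilon^{d+1}.$$

Let $\phi(y)=\operatorname{tr}(P_\omega Q_y)$. Since $\Pi(h_\omega)\succeq0$,

$$(\mathcal N_\eta\phi)^{\le2d}(h_\omega)\ge\operatorname{tr}(P_\omega H(h_\omega))\ge-20\bar rR\varepsilon^{d+1}.\tag{21}$$

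On the other hand, (14) gives $\phi(y)=R-h_\omega^\top y+\xi(y)$, where $\xi$ vanishes on $\mathcal G$ and $|\xi|\le2m$. The affine part contributes $R-\eta m=-2R$ to the left side of (21). There are at most $m^{2d}$ monomials of degree at most $2d$. By (12), the contribution of $\xi$ is therefore at most

$$m^d\|\xi\|_{L^2}\le W^{1/4}\cdot2W\cdot\sqrt2\,W^{-5/2}\le1\le R$$

in absolute value. The left side of (21) is thus at most $-R$. Consequently $20\bar r\ge\varepsilon^{-(d+1)}\ge q^{L/16}$. ∎

**Remark 14.** The proposition also shows that, for fixed $q$, exponential growth in the horizon cannot be avoided. For a horizon $N_h\ge2$, put $\lambda=1$ and $L=N_h-1$ in (11). Take the least $m$ with $2\Delta\le m^{5/8}/6$, so that the order of the system is polynomial in $N_h$. Let $\mathcal X=\operatorname{Pre}_1^{N_h}(\mathbb X)$ be the feasible set of the finite-horizon min-max problem. If $\frac12\mathcal X\subseteq\mathcal D\subseteq\mathcal X$, then the slice of $2\mathcal D$ satisfies (13) with $R=2\Delta$. Every lift of $\mathcal D$ therefore has size $q^{\Omega(N_h)}$.

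### 5.4 Main result

**Theorem 15.** *Fix $q\ge2$ and $0<\lambda<\mu\le1$. There is a constant $c>0$ such that the following holds for all sufficiently large $n$.*

*(i) For each $b\ge1$, there is a system of order $n$ for which every lift of block order at most $b$, of any set satisfying (4), has size at least*

$$c\left(\frac{\sqrt n}{b\ln^{7/2}n}\right)^{\gamma}.$$

*(ii) There is a system of order $n$ for which every lift, of any set satisfying (4), has size at least $n^{\gamma/128-1}$.*

*These systems have $q$ scheduling vertices, $B=0$ and unit box constraints, and $\mathcal C_\lambda$ has a non-empty interior.*

**Proof.** Put $a=\mu/\lambda$, so that $q=a^\gamma$. Let $\bar L=\lceil\log_an\rceil$ and $m=\lfloor n/(\bar L+2)\rfloor$. For $1\le L\le\bar L$, the system (11) has at most $n$ states. Pad it to order $n$ with states that are reset to zero. Then $m=\Theta(n/\ln n)$, $\ln W=O(\ln n)$ and $\Delta=O(\sqrt n)$, with constants depending only on $q,\lambda,\mu$.

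For a number $0<\Lambda\le n$, let $L$ be the largest integer with $a^{L+1}\le\Lambda$. Then $q^L\ge q^{-2}\Lambda^\gamma$. If $L\ge1$, Lemma 8 gives (13) with $\Delta\le R\le\Lambda\Delta$.

*Proof of (i).* Take $\Lambda=c'\sqrt n/(b\ln^{7/2}n)$. For a small enough constant $c'$, the hypothesis of Proposition 11 holds, so $r\ge q^{-2}\Lambda^\gamma$. If $L<1$, this bound is at most one and holds for any member of the family.

*Proof of (ii).* Take $\Lambda=c'n^{1/8}/\ln^{5/8}n$. For small $c'$ and large $n$, one has $L\ge1$ and $R\le m^{5/8}/6$. Proposition 13 gives

$$r\ge\frac{r+1}2\ge\frac{(q^{-2}\Lambda^\gamma)^{1/16}}{40\,n^{1/4}},$$

which exceeds $n^{\gamma/128-1}$ for large $n$. ∎

Fix $q,\lambda,\mu$, and consider the systems of Theorem 6 with symmetric box constraints and $n_u\le n$. By Theorems 6 and 15, the worst-case size of the smallest linear, quadratic or second-order cone formulation satisfying (4) lies between

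$$n^{\gamma/2-o(1)}\qquad\text{and}\qquad O(n^{\gamma/2+1}).$$

The same holds for LMI formulations with blocks of order $n^{o(1)}$.

## 6 Example: a parameter-varying input matrix

For a scalar parameter and the rates $\lambda=1/2$ and $\mu=1$, one has $\gamma=1$. With unit boxes and $n_u\le n$, Theorem 6 then gives a linear program of size $O(n^{3/2})$. The following example shows that this depends on Assumption 1. In this section, $B$ depends on $\theta$ and $u(k)$ may depend on $\theta(k)$.

The construction lets one scalar parameter imitate many vertices. It uses the Hermite–Fejér interpolation basis at the Chebyshev nodes.

**Lemma 16** ([29, Chapter 3]). *For every $q$, there are points $\vartheta_1,\dots,\vartheta_q\in[-1,1]$ and polynomials $p_1,\dots,p_q$ of degree less than $2q$ that are non-negative on $[-1,1]$, sum to one, and satisfy $p_j(\vartheta_j)=1$.*

**Theorem 17.** *There is an absolute constant $c>0$ with the following property. For infinitely many $n$, there is a system of order $n$ with at most $n$ inputs, $\Theta=[-1,1]$, constant $A$, affine $B(\theta)$ and unit box constraints, such that $\mathcal C_{1/2}$ has a non-empty interior and every lift of any set $\mathcal D$ with $\mathcal C_{1/2}\subseteq\mathcal D\subseteq\mathcal C_1$ has size at least $n^{c\ln n}$.*

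**Proof.** Take the matrices (11) with $\lambda=1/2$, $q=m$ and $L=\lfloor(\log_2m)/10\rfloor$, for large $m$. Let $n_0=(L+2)m$. Expand

$$\hat A(\theta)=\sum_{j=1}^qp_j(\theta)A_j=\sum_{i=0}^{2q-1}\theta^iM_i.$$

Define a system with states $x,e_0,\dots,e_{2q-1}\in\mathbb R^{n_0}$ and inputs $v_0,\dots,v_{2q-1}\in\mathbb R^{n_0}$ by

$$x^+=\sum_iM_iv_i,\qquad e_0^+=K(v_0-x),\qquad e_i^+=K(v_i-\theta v_{i-1})\quad(i\ge1),$$

where $K>0$ is chosen below. This system has the required form, and its order is $n=(2q+1)n_0\le m^3$.

The feedback $v_i=\theta^ix$ sets all $e_i$ to zero, satisfies $\|v_i\|_\infty\le\|x\|_\infty$, and gives $x^+=\hat A(\theta)x$. The matrix $\hat A(\theta)$ is a convex combination of the $A_j$. As in Section 5.1, $\mathcal C_{1/2}$ therefore has a non-empty interior, and it contains the states with $e=0$ and $x=(y,0,\dots,0)$, $y\in\mathcal G$.

Conversely, let a state with $e=0$ and $x=(y,0,\dots,0)$, $y\in\mathbb R^m$, belong to $\mathcal C_1$. For any sequence of nodes $\vartheta_j$, some inputs keep the state in the unit box. The bounds on $e_i^+$ force $\|v_i-\theta^ix\|_\infty\le2q/K$. At $\theta=\vartheta_j$, therefore,

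$$\|x^+-A_jx\|_\infty\le\frac{2q}K\sum_i\|M_i\|_\infty,$$

where the matrix norm is the induced one. Choose $K$ so large that the accumulated deviation from the trajectory of (11) is at most one at time $L+1$. Then $2^{-(L+1)}h_\omega^\top y/\Delta\le2$ for all $\omega$.

A slice of $\mathcal D$ thus satisfies (13) with $R=2^{L+2}\Delta$. Since $\ln W=O(\ln^2m)$, one has $R=O(m^{3/5}\ln m)\le m^{5/8}/6$ for large $m$. Proposition 13 gives

$$r+1\ge\tfrac1{20}m^{L/16-1/4}=n^{\Omega(\ln n)}.\qquad∎$$

## 7 Concluding remarks

Under Assumption 1, a scenario section of logarithmic length and an ellipsoidal section together cover the maximal $\lambda$-contractive set, when it has a non-empty interior, at any slower rate $\mu$. For fixed $q,\lambda,\mu$, symmetric boxes and at most $n$ inputs, the resulting size is worst-case optimal among linear, quadratic and second-order cone formulations up to a factor $n^{1+o(1)}$.

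The exponent $\gamma$ is large when the two rates are close, and no claim about numerical performance is made. The lower bounds are worst-case statements about describing the feasible set, which is what certifies constraint satisfaction in MPC. They do not bound the cost of evaluating a control law that carries no such certificate.

The remaining factor $n^{1+o(1)}$ is open. So is the leading constant in the exponent for unrestricted semidefinite programs, which lies between $1/128$ and $1/2$. Additive disturbances and bounded rates of parameter variation have not been treated.

## References

[1] J. H. Lee and Z. Yu, "Worst-case formulations of model predictive control for systems with bounded parameters," *Automatica*, vol. 33, 1997.

[2] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Trans. Automatic Control*, vol. 39, 1994.

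[3] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[4] D. Muñoz de la Peña, T. Alamo, A. Bemporad and E. F. Camacho, "Feedback min-max model predictive control based on a quadratic cost function," in *Proc. American Control Conference*, 2006.

[5] W. Langson, I. Chryssochoos, S. V. Raković and D. Q. Mayne, "Robust model predictive control using tubes," *Automatica*, vol. 40, 2004.

[6] J. Fleming, B. Kouvaritakis and M. Cannon, "Robust tube MPC for linear systems with multiplicative uncertainty," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[7] M. E. Villanueva, M. A. Müller and B. Houska, "Configuration-constrained tube MPC," arXiv:2208.12554.

[8] A. Parsi, A. Iannelli and R. S. Smith, "Scalable tube model predictive control of uncertain linear systems using ellipsoidal sets," arXiv:2204.02134.

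[9] J. Hanema, M. Lazar and R. Tóth, "Heterogeneously parameterized tube model predictive control for LPV systems," arXiv:1910.08449.

[10] M. Fiacchini and M. Alamir, "Computing control invariant sets in high dimension is easy," arXiv:1810.10372.

[11] T. Anevlavis, Z. Liu, N. Ozay and P. Tabuada, "Controlled invariant sets: implicit closed-form representations and applications," arXiv:2107.08566.

[12] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773.

[13] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[14] T. Alves Lima, M. Della Rossa and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: a convex characterization," arXiv:2506.03759.

[15] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Analysis and Applications*, vol. 19, 1998.

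[16] V. D. Blondel, Y. Nesterov and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra and its Applications*, vol. 394, 2005.

[17] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761.

[18] M. V. Kothare, V. Balakrishnan and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[19] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian J. Mathematics*, vol. 12, 1960.

[20] J. Hanema, M. Lazar and R. Tóth, "Stabilizing tube-based model predictive control: terminal set and cost construction for LPV systems," *Automatica*, vol. 85, 2017.

[21] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, 2001.

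[22] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, vol. 61, 2008.

[23] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[24] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Computer and System Sciences*, vol. 43, 1991.

[25] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, 2013.

[26] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," arXiv:1411.6317.

[27] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[28] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

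[29] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.
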